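\documentclass[a4paper,10pt]{article}
\usepackage{geometry,amsmath,amssymb,amsthm,esint}
\usepackage[hidelinks]{hyperref}

\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{example}[definition]{Example}
\newtheorem{remark}[definition]{Remark}
\theoremstyle{plain}
\newtheorem{lemma}[definition]{Lemma}
\newtheorem{proposition}[definition]{Proposition}
\newtheorem{theorem}[definition]{Theorem}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\Ob}{\overline{\Omega}}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\tr}{tr}

\title{Space-time parametrizations for $L^1$ control problems\\ in several variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The space-time relaxation of an $L^1$ optimal control problem rests on a parametrization that makes the state Lipschitz and the control bounded. We ask when such a parametrization exists for $d\geq 2$ independent variables. We show that the graph of every map with gradient in the Lorentz space $L^{d,1}$ is a $1$-Lipschitz image of a compact subset of a $d$-cube of controlled size, and that any $L^1$ control can be made bounded at the same time. This covers state equations of order $d$ with $L^1$ controls, the vertical parts created by their concentrations, and Banach-space valued states. The space $L^{d,1}$ cannot be enlarged, even among H\"older continuous maps. The main tool is a packing theorem that loses no volume to leading order.
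\end{abstract}

\section{Introduction}

Let $\dot y=A(t,y,u)$ on $[0,T]$, where $A$ grows linearly in the control $u\in L^1$. Then the graph of $y$ has a Lipschitz parametrization over an interval of length at most $T+\|u\|_1$, and in the new parameter the control is bounded. This device goes back to Rishel, Warga, and Bressan and Rampazzo \cite{Ris,War,BR}. Kampschulte \cite{Kam} combines it with $L^\infty$-Young measures and obtains a relaxation that is finer than the one by DiPerna--Majda measures in \cite{KR}. Concentrations of $u$ become vertical parts of a Lipschitz curve.

The construction is a parametrization by arc length, and so it seems tied to a single independent variable. In this paper we ask for which states it has a counterpart in $d$ variables.

\subsection{\texorpdfstring{$L^1$}{L1} problems in several variables: Making room for concentrations}

We first look at a problem in which vertical parts occur.

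\begin{example}
Let $\Omega=(0,1)^2$, $x_0\in\Omega$ and $c:=\inf\{\|D^2\varphi\|_1:\varphi\in C_c^\infty(\R^2),\ \varphi(0)=1\}$. Integrating $\partial_1\partial_2\varphi$ over a quadrant shows that $c>0$. Consider
\begin{align*}
\text{Minimize }&\mathcal F(y,u):=\int_\Omega(1+|x-x_0|^2)|u|\,dx+(y(x_0)-c)^2\\
\text{where }&D^2y=u,\quad y\in W^{2,1}_0(\Omega).
\end{align*}
We have $\mathcal F\geq c|y(x_0)|+(y(x_0)-c)^2\geq\frac34c^2$, and at least one inequality is strict. The value $\frac34c^2$ is approached by $y_i(x)=\frac c2\varphi(i(x-x_0))$ with $\varphi$ almost optimal. The controls concentrate at $x_0$ and the graphs develop a vertical segment. For vector-valued $\varphi$ the same rescaling produces a vertical surface.
\end{example}

For $d=2$, second order is the lowest order at which $L^1$ controls give bounded states. In general it is order $d$. The states then have gradients in the scale invariant Lorentz space $L^{d,1}$, but in no $L^p$ with $p>d$.

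A single spike is easy to parametrize, since we can blow up a small ball around $x_0$. However, a spike can carry many smaller spikes, each of these can carry more, and so on. A state of norm one may have $N$ such generations, each of norm $1/N$. If making room for one generation costs a factor $C>1$, then the final bound is $C^N$. We therefore have to make room at an additive cost.

This turns out to be possible. We prove that for $\nabla y\in L^{d,1}((0,1)^d)$ and $u\in L^1$ the graph of $y$ is a $1$-Lipschitz image of a compact subset of $[0,S]^d$, with
\[S=(1+\|u\|_1)^{1/d}+C_d(1+\|\nabla y\|_{d,1}),\]
and that the transformed control is bounded by $1$ (Theorem \ref{thm:main}). Conversely, every distribution of the gradient outside $L^{d,1}$ admits a counterexample, which can be taken H\"older continuous of every order below one (Theorem \ref{thm:sharp}).

Let us compare this with earlier work. Maps with gradient in $L^{d,1}$ are continuous and differentiable almost everywhere \cite{Ste}, and they satisfy Lusin's condition (N) \cite{KKM}. This covers the graph by countably many Lipschitz pieces and a null set, a description that does not survive limits. Toro \cite{Tor} obtained bi-Lipschitz parametrizations of $W^{2,2}$ graphs over planar domains, a class without vertical parts. Haj\l asz \cite{Haj07} constructed a continuous $W^{1,d}$ function whose graph admits no Lipschitz parametrization. The criteria for Lipschitz images of cubes by Badger and Schul \cite{BS} and by Balka and Keleti \cite{BaK} are designed for sets of dimension below $d$. The former also uses nested packings of cubes, and a recursive enlargement of holes gives H\"older maps in \cite{LWY}. The opposite problem of mapping a set onto a cube was recently solved by G\'asp\'ar \cite{Gas}. Finally, the control alone can be made bounded by McCann's displacement interpolation \cite{McC}, but this gives no bound on the state.

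\subsection{Outline}

In Section \ref{sec:cells} we introduce the sets that replace parameter intervals. In Section \ref{sec:packing} we prove the packing theorem, first for almost uniform masses and then in general. Section \ref{sec:graphs} constructs the parametrization and passes to the limit along bounded sequences. Section \ref{sec:sharp} shows that $L^{d,1}$ is optimal, and Section \ref{sec:banach} treats Banach-space valued states.

\subsection{Notation}

Throughout, $d\geq2$, $\alpha:=1-1/d$, $\gamma:=3^{-d}/2$ and $\Omega:=(0,1)^d$. The original variable is $x$ and the new parameter is $s$. Constants depend only on $d$ unless stated otherwise. We write $|E|$ for Lebesgue measure, $|x|$ for the Euclidean norm, $|x|_\infty$ for the maximum norm, and $|\nabla y|$ for the operator norm. Distances between subsets of $\R^d$ are taken in the maximum norm. We set
\[\|g\|_{d,1}:=\int_0^\infty|\{|g|>\lambda\}|^{1/d}\,d\lambda .\]
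Cubes are parallel to the axes and, unless stated otherwise, half-open. The side of $Q$ is $\ell(Q)$, and $3Q$, $5Q$ are its concentric dilates. Two cubes \emph{touch} if their closures meet.

\subsection{The general problem and regularity conditions}

We consider energies $\mathcal F(y,u)=\int_\Omega f(x,y,u)\,dx$ with states $y:\Omega\to\R^n$ and controls $u\in L^1(\Omega;\R^k)$.

\begin{definition}[General assumptions]\label{def:ass}
\begin{enumerate}
\item The relaxed integrand $\tilde f(x,y,\tilde v,\tilde u):=\tilde vf(x,y,\tilde u/\tilde v)$ of \cite{Kam} extends continuously to $\Ob\times\R^n\times[0,\infty)\times\R^k$.
\item The state satisfies $y\in W^{1,1}(\Omega;\R^n)$ and $\|\nabla y\|_{d,1}<\infty$. We identify it with its continuous representative on $\Ob$.
\end{enumerate}
\end{definition}

The state equation enters only through the second condition. For instance, let $D^dy=A(x,y,u)$ with $|A|\leq C_A(1+|u|)$ and $y\in W_0^{d,1}$. Then the embedding $W^{d-1,1}\subset L^{d,1}$ (see \cite{Tar}) gives $\|\nabla y\|_{d,1}\leq CC_A(1+\|u\|_1)$.

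\begin{definition}[Normalized parametrization]\label{def:norm}
A normalized parametrization of $(y,u)$ of size $S$ consists of a compact set $\Sigma\subset[0,S]^d$, a $1$-Lipschitz map $(\tilde x,\tilde y)$ from $\Sigma$ onto the graph of $y$, and measurable functions $\tilde v\geq0$ and $\tilde u$ on $\Sigma$ such that
\[\tilde x_\#(\tilde v\,ds)=dx,\qquad \tilde u=\tilde v\,(u\circ\tilde x),\qquad \tilde v+|\tilde u|\leq1 .\]
\end{definition}

The first identity replaces the equation $\tilde t'=\tilde v$ of the one-dimensional theory. It follows directly from the definition that
\begin{equation}\label{eq:energy}
\mathcal F(y,u)=\int_\Sigma\tilde f(\tilde x,\tilde y,\tilde v,\tilde u)\,ds .
\end{equation}

\section{Cells}\label{sec:cells}

An interval can be cut into intervals of arbitrary lengths without waste. A cube cannot be cut into cubes in this way, and slabs have too much boundary. We use the following class instead.

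\begin{definition}[Boxes and cells]
A \emph{box} is an open rectangular parallelepiped, parallel to the axes, whose longest side is at most four times its shortest. For an integer $M\geq2$, an \emph{$M$-cell} is a disjoint union of at most countably many boxes, of finite total volume, such that for every $t>0$ at most $M$ of the boxes have volume in $(t,2t]$.
\end{definition}

If we cut a box across its longest side so that each part gets at least a quarter of the volume, we obtain two boxes. If $v_1\geq v_2\geq\dots$ are the volumes of the boxes of an $M$-cell $U$, padded by zeros, then $v_{i+M}\leq v_i/2$. Since $\alpha\geq\frac12$, this gives
\begin{equation}\label{eq:lac}
v_1\geq\frac{|U|}{2M},\qquad\sum_iv_i^\alpha\leq4M|U|^\alpha .
\end{equation}

\begin{lemma}[Operations on cells]\label{lem:cells}
Let $U$ be an $M$-cell.
\begin{enumerate}
\item[(i)] If $0<a\leq|U|/2$, then $U$ contains a $(\lceil M/2\rceil+1)$-cell of volume $a$ and, disjoint from it, an $M$-cell of volume $|U|-a$. Consequently, $U$ contains disjoint $M$-cells of any finitely many prescribed volumes with sum at most $|U|$.
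\item[(ii)] If $0<a\leq|U|/(4M)$, then $U$ contains a box of volume $a$ and, disjoint from it, an $(M+2)$-cell of volume $|U|-a$.
\item[(iii)] For $h>0$, $U$ contains an $M$-cell $U'$ with $\dist(U',\R^d\setminus U)\geq h$ and $|U'|\geq|U|-32dMh|U|^\alpha$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Put $A_i:=v_i+v_{i+2}+\dots$, so that $A_1\geq|U|/2$. Let $i$ be the largest odd index with $A_i\geq a$. Then $a=A_{i+2}+\vartheta v_i$ with $\vartheta\in(0,1]$. By repeated halving, cut box $i$ into boxes of volumes $v_i/2,v_i/4,\dots$. The first cell consists of the boxes $i+2,i+4,\dots$ and of the new boxes selected by a binary expansion of $\vartheta$. The second cell consists of all remaining boxes.

A range $(t,2t]$ contains the volume of at most one new box, and of at most $\lceil M/2\rceil$ old boxes of each parity. This proves the bound for the first cell. If the range contains the volume of a new box, then $2t<v_i$, so the only old boxes of the second cell in this range have even index. Thus the second cell has at most $\lceil M/2\rceil+1\leq M$ boxes there. In all other ranges it has only old boxes. The last assertion follows by iteration, exchanging the roles of the two cells when $a>|U|/2$.

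(ii) By \eqref{eq:lac} we have $v_1\geq2a$. Halve the first box repeatedly, setting one half aside each time, until the remaining box has volume in $[2a,4a)$. From this box cut off one of volume $a$. The other new boxes add at most two volumes to each range.

(iii) The shortest side of a box of volume $v$ is at least $v^{1/d}/4$. Shrinking the box about its centre by the factor $(1-8hv^{-1/d})_+$ therefore leaves a margin $h$, and it removes a volume of at most $8dhv^\alpha$. Now sum with \eqref{eq:lac}. The factor is nondecreasing in $v$, so the ratio of a larger to a smaller volume does not decrease. Hence the result is an $M$-cell.
\end{proof}

\section{Packing cells: The almost uniform and the general case}\label{sec:packing}

Given points with masses, we want to find cells that have these masses as volumes and whose distances dominate a fixed multiple of the distances between the points.

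\subsection{The almost uniform case}

We use the following facts on optimal transport \cite{Bre,McC}. For a probability density $D\geq\frac12$ on $\Omega$ there is a convex function $w$, unique up to a constant, such that $T=\nabla w$ pushes $D\,dx$ to Lebesgue measure on $\Omega$. The absolutely continuous part $A$ of $D^2w$ satisfies $\det A=D$ almost everywhere. By uniqueness and the compactness of convex functions, $T\in L^1$ depends continuously on $D\in L^1$.

We extend $w$ to $\R^d$ by reflecting $w-|x|^2/2$ evenly across the hyperplanes $x_i\in\Z$. The extension is convex. Indeed, near a point on some of these hyperplanes it is an affine function plus a convex function of the distances to them and of the other coordinates. That function is nondecreasing in the distances, because $0\leq\partial_iw\leq1$ in $\Omega$. For a dyadic cube $B\subset[0,1)^d$ put
\[\beta(B):=\frac1{\ell(B)}\min_{a\in\R^d}\fint_{5B}|T(x)-x-a|\,dx .\]
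The next lemma uses the stability of the arithmetic-geometric mean inequality, in the manner of \cite{FMP}.

\begin{lemma}[Almost rigid transport]\label{lem:rigid}
There are $\eta>0$ and $\tau\in(0,\frac14)$ such that, whenever $D\geq1-2\tau$, the following holds.
\begin{enumerate}
\item[(i)] If $\beta(B)<2\eta$, then there is $a$ with $|z-x-a|\leq\ell(B)/16$ for all $x\in3B$ and $z\in\partial w(x)$.
\item[(ii)] The union of the cubes $3B$ with $\beta(B)>\eta$ has volume at most $\gamma$.
\end{enumerate}
\end{lemma}

\begin{proof}
(i) Let $a$ attain the minimum and put $h=\ell(B)/16$. Suppose that $|z-x_0-a|>h$ for some $x_0\in3B$ and $z\in\partial w(x_0)$, and let $\xi$ be the unit vector in the direction of $z-x_0-a$. For almost all $x$ with $|x-x_0-h\xi/2|\leq h/4$, monotonicity of $\partial w$ gives
\[(T(x)-x-a)\cdot(x-x_0)\geq h\,\xi\cdot(x-x_0)-|x-x_0|^2\geq\tfrac3{16}h^2 .\]
So $|T(x)-x-a|\geq h/4$ on a ball of radius $h/4$ in $5B$. This bounds $\beta(B)$ from below by a constant, which we call $2\eta$.

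(ii) Write $D^2w=A\,dx+A^s$ with singular part $A^s\geq0$, and let $\Pi=[-1,1)^d$. Since $w-|x|^2/2$ is periodic, $\Delta w(\Pi)=d|\Pi|$. Therefore
\[\int_\Pi(\tr A-d-\log\det A)\,dx+\tr A^s(\Pi)\leq-2^d\log(1-2\tau).\]
For each $\varepsilon>0$ there is $C_\varepsilon$ with $|t-1|\leq\varepsilon+C_\varepsilon(t-1-\log t)$ for all $t>0$. Applying this to the eigenvalues of $A$, we see that $|D^2w-I|(\Pi)\to0$ as $\tau\to0$, uniformly in $D$. If $\beta(B)>\eta$, the Poincar\'e inequality in $BV$ gives $|D^2w-I|(5B)\geq c\eta|B|$. By Vitali's covering lemma the union in question has volume at most $C\eta^{-1}|D^2w-I|(\Pi)$. This is at most $\gamma$ for small $\tau$.
\end{proof}

We will follow $T$ down to the scale at which it stops being close to a translation. As in the corona constructions of \cite{DS}, neighbouring stopping cubes should have comparable sizes.

Let $\cP$ be a finite partition of $[0,1)^d$ into dyadic cubes. Call a dyadic cube \emph{admissible} if it is a union of members of $\cP$. For a family $\cB\supset\cP$ of admissible cubes, define $\cS(\cB)$ by going through the dyadic cubes from large to small. A cube that is not contained in a selected cube is selected if it belongs to $\cB$ or touches a strictly larger selected cube. The result $\cS(\cB)$ is a partition into admissible cubes.

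\begin{lemma}[Graded stopping]\label{lem:stop}
\begin{enumerate}
\item[(i)] The sides of touching cubes of $\cS(\cB)$ differ by at most a factor of two.
\item[(ii)] The cubes of $\cS(\cP)\cap\cP$ have total volume at least $2\gamma$.
\item[(iii)] Each $R\in\cS(\cB)$ is a union of cubes of $\cS(\cP)$. If $R\notin\cS(\cP)$, then $R\subset3B$ for some $B\in\cB\setminus\cP$.
\end{enumerate}
\end{lemma}

\begin{proof}
If a selected cube touched a selected cube of at least four times its side, then its parent would have been selected. This proves (i).

Every $R\in\cS(\cP)$ starts a chain of touching selected cubes of strictly increasing size that ends in some $B\in\cS(\cP)\cap\cP$. Summing the sides gives $R\subset3B$, and (ii) follows.

By induction from large to small cubes, each cube of $\cS(\cP)$ lies in a cube of $\cS(\cB)$. Thus a cube $R\in\cS(\cB)\setminus\cS(\cP)$ was examined and rejected in the construction of $\cS(\cP)$. It is not in $\cP$ and touches no larger cube of $\cS(\cP)$. So either $R\in\cB\setminus\cP$, or $R$ touches a larger cube of $\cS(\cB)\setminus\cS(\cP)$. The chain argument now gives (iii).
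\end{proof}

From now on $M:=2\cdot32^d$, and a \emph{cell} is an $M$-cell. In the next statement $\Lambda(R)$ is the volume that a cube $R$ requires, and cubes of $\cP$ require slightly less. The conclusion is that a fixed fraction of this saving can be realized.

\begin{proposition}[Packing in the almost uniform case]\label{prop:uniform}
Let $Q$ be a cube and $\cP$ a finite partition of $Q$ into dyadic subcubes. Let $\Lambda$ be a measure with
\[\lambda:=\Lambda(Q)/|Q|\in[1,\infty),\qquad\Lambda(P)\geq(1-\tau)\lambda|P|\quad\text{for }P\in\cP .\]
Let $0<e\leq\tau$ and let $H$ be a box of volume $(1-\gamma e)\Lambda(Q)$. Then there are a partition $\cS$ of $Q$ into admissible cubes and disjoint cells $U_R\subset H$, $R\in\cS$, such that
\begin{equation}\label{eq:vol}
|U_R|\geq\Lambda(R)-e\lambda|R|\ \text{ if }R\in\cP,\qquad|U_R|\geq\Lambda(R)\ \text{ otherwise},
\end{equation}
and such that for all $R,R'\in\cS$, $x\in R$, $x'\in R'$, $s\in U_R$ and $s'\in U_{R'}$,
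\begin{equation}\label{eq:coarse}
|x-x'|_\infty\leq16\big(|s-s'|_\infty+\ell(R)+\ell(R')\big).
\end{equation}
\end{proposition}

\begin{proof}
By scaling we may assume $Q=[0,1)^d$. Let $\cS_0:=\cS(\cP)$ and $\cP_0:=\cS_0\cap\cP$.

\emph{Step 1: Choosing where to save.} For $\theta\in[0,1]^{\cP_0}$, extended by zero to $\cS_0$, define a probability density by
\[D_\theta:=\frac1{z_\theta}\Big(\frac{\Lambda(R)}{\lambda|R|}-e\theta_R\Big)\ \text{ on }R\in\cS_0,\qquad z_\theta:=1-e\sum_{P\in\cP_0}\theta_P|P| .\]
Then $D_\theta\geq1-2\tau$. Let $\beta_\theta$ be the corresponding function from Lemma \ref{lem:rigid}. Fix a continuous $\chi:[0,\infty)\to[0,1]$ with $\chi=1$ on $[0,\eta]$ and $\chi=0$ on $[2\eta,\infty)$. By Brouwer's theorem there is $\theta$ with
\[\theta_P=\chi\big(\max\{\beta_\theta(B):B\text{ admissible},\ P\subset3B\}\big)\qquad\text{for all }P\in\cP_0 .\]
We fix this $\theta$ and the corresponding convex function $w$. By Lemma \ref{lem:rigid}(ii), the cubes $P\in\cP_0$ with $\theta_P<1$ have total volume at most $\gamma$. Lemma \ref{lem:stop}(ii) then gives $z_\theta\leq1-\gamma e$.

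Let $\cB$ consist of $\cP$ and of all admissible $B$ with $\beta_\theta(B)\geq2\eta$, and put $\cS:=\cS(\cB)$. If $R\in\cS\setminus\cS_0$, then $\theta_P=0$ for all $P\subset R$ by Lemma \ref{lem:stop}(iii). Hence, for every $R\in\cS$, the number $|H|\int_RD_\theta\,dx$ satisfies the lower bound in \eqref{eq:vol}.

\emph{Step 2: The shape of the images.} Every strict dyadic ancestor of a cube of $\cS$ has $\beta_\theta<2\eta$. So does $Q$, by Lemma \ref{lem:rigid}(ii). Let $R\in\cS$ and let $B\supset R$ be dyadic. Lemma \ref{lem:rigid}(i), applied to the parent of $B$, or to $B$ itself if $B=Q$, gives
\begin{equation}\label{eq:transl}
|(z-z')-(x-x')|_\infty\leq\ell(B)/4\qquad\text{for }x,x'\in3B,\ z\in\partial w(x),\ z'\in\partial w(x').
\end{equation}
In particular $\partial w(R)$ has diameter at most $\frac54\ell(R)$ in the maximum norm. If $x\in R$, $x'\in Q$ and $|x-x'|_\infty\geq\ell(R)/2$, we can choose $B\supset R$ with $\ell(B)/2\leq|x-x'|_\infty\leq\ell(B)$. Then \eqref{eq:transl} yields
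\begin{equation}\label{eq:colip}
|x-x'|_\infty\leq2|z-z'|_\infty .
\end{equation}

Put $Z_R:=\partial w(R)\cap Q$. These sets overlap only in a null set, because the Legendre transform of $w$ is differentiable almost everywhere. Hence $|Z_R|=\int_RD_\theta\,dx$. If $\dist(Z_R,Z_{R'})<\ell(R)/4$, then $\dist(R,R')<\ell(R)/2$ by \eqref{eq:colip}. By Lemma \ref{lem:stop}(i), $R'$ then touches $R$, and their sides differ by at most a factor of two.

\emph{Step 3: Replacing the images by cells.} Consider all dyadic cubes $K$ that meet some $Z_R$ with $\ell(K)=\ell(R)/8$, and keep the maximal ones. They are disjoint and cover all the sets $Z_R$. If such a $K$ meets any $Z_{R'}$, then $\ell(R')/16\leq\ell(K)\leq\ell(R')/4$ by Step 2. So all $K$ that meet $Z_{R'}$ lie in a cube of side $2\ell(R')$, and there are at most $32^d$ of them.

Let $J$ be the affine map with positive diagonal linear part that takes $\Omega$ onto $H$. The interior of $J(K)$ is a box, and hence a $2$-cell. By Lemma \ref{lem:cells}(i) it contains disjoint $2$-cells of volumes $|H||K\cap Z_R|$, $R\in\cS$. Let $U_R$ be the union over $K$ of those belonging to $R$. This is a cell of volume $|H|\int_RD_\theta\,dx$, which proves \eqref{eq:vol}.

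Since $|H|\geq\frac12$, all sides of $H$ are at least $\frac18$, and $J^{-1}$ is $8$-Lipschitz. Moreover $|J^{-1}s-z|_\infty\leq2\ell(R)$ for $s\in U_R$ and $z\in\partial w(R)$. Now \eqref{eq:coarse} follows from \eqref{eq:colip} if $|x-x'|_\infty\geq\ell(R)/2$, and it is trivial otherwise.
\end{proof}

\begin{remark}[On the fixed point]
Densities arbitrarily close to $1$ need not be Jacobians of bi-Lipschitz maps \cite{BuK,McM}, so we must expect to stop before reaching $\cP$ in some places. There the saving is not available. These places depend on the transport map, which in turn depends on where we save. Step 1 resolves this circularity.
\end{remark}

\subsection{The general case}

\begin{theorem}[Packing at additive cost]\label{thm:pack}
There is $\kappa=\kappa(d)>0$ with the following property. Let $x_1,\dots,x_p$ be points in a cube of side $\ell$, let $a_1,\dots,a_p>0$, and let $U$ be a cell with
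\[|U|^{1/d}\geq\Big(\sum_ia_i\Big)^{1/d}+3\ell .\]
Then $U$ contains disjoint cells $U_i$ with $|U_i|=a_i$,
\[\dist(U_i,U_j)\geq\kappa|x_i-x_j|_\infty\qquad\text{and}\qquad\dist(U_i,\R^d\setminus U)\geq\kappa\ell .\]
\end{theorem}

\begin{proof}
We may assume that the points are distinct, since equal points can be merged and their common cell split afterwards. Let $V$ be Lebesgue measure plus $\sum_ia_i\delta_{x_i}$. For a dyadic subcube $R$ of the given cube put
\[D(R):=V(R)/|R|\geq1,\qquad\Phi(R):=|R|D(R)^\alpha=\ell(R)V(R)^\alpha\leq V(R).\]
Call $R$ \emph{trivial} if it contains at most one of the points. Let $W(R):=V(R)$ for trivial $R$, and $W(R):=V(R)+\Phi(R)$ otherwise. We will prove the following claim for each dyadic subcube $Q$.
\begin{quote}
Every cell of volume at least $W(Q)$ contains disjoint cells $U_i$, one for each $x_i\in Q$, with $|U_i|=a_i$ and $\dist(U_i,U_j)\geq\kappa|x_i-x_j|_\infty$.
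\end{quote}
The constants are chosen as follows. Fix $m\geq5$ with $N:=2^{md}\geq16M$, and set
\[c_1:=1-\alpha\tau-(1-\tau)^\alpha,\quad c_2:=\min\Big(\tau,\frac{c_1}{3\cdot2^d}\Big),\quad\sigma:=\frac{\gamma c_2}{2N},\quad\kappa:=\frac{\sigma}{192\,dM2^m}.\]
Note that $0<c_1\leq1/d$, because $t\mapsto1+\alpha(t-1)-t^\alpha$ decreases strictly from $1/d$ to $0$ on $[0,1]$.

The claim implies the theorem. Indeed, put $\rho:=(\sum a_i)^{1/d}+3\ell$ and reduce $U$ to volume $\rho^d$. Lemma \ref{lem:cells}(iii) with $h=\kappa\ell$ leaves a volume of at least $\rho^d-\ell\rho^{d-1}\geq(\rho-\ell)^d$. For the whole cube we have $V^{1/d}\leq\rho-2\ell$, and so $W\leq V^\alpha(V^{1/d}+\ell)\leq(\rho-\ell)^d$.

The claim is clear for trivial cubes, and all sufficiently small cubes are trivial. So let $Q$ be nontrivial, assume the claim for all smaller cubes, and let $U$ be a cell of volume $W(Q)$.

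\emph{Step 1: Reduction.} It is enough to find a finite partition $\cQ$ of $Q$ into smaller dyadic cubes and disjoint cells $U_R\subset U$ with
\begin{gather}
|U_R|\geq W^+(R):=W(R)+\sigma\Phi(R),\label{eq:need}\\
|x-x'|_\infty\leq2^m\big(|s-s'|_\infty+\ell(R)+\ell(R')\big)\label{eq:need2}
\end{gather}
for $R,R'\in\cQ$, $x\in R$, $x'\in R'$, $s\in U_R$, $s'\in U_{R'}$. To see this, reduce $U_R$ to volume $W^+(R)\leq3V(R)$ and apply Lemma \ref{lem:cells}(iii) with $h=2^{m+1}\kappa\ell(R)$. The loss is at most $\sigma\Phi(R)$, so the claim for $R$ applies in the shrunken cell. Points $s,s'$ of two different shrunken cells satisfy $|s-s'|_\infty\geq2^{m+1}\kappa(\ell(R)+\ell(R'))$. With \eqref{eq:need2} this gives $\kappa|x-x'|_\infty\leq(2^m\kappa+\frac12)|s-s'|_\infty\leq|s-s'|_\infty$, as required.

\emph{Step 2: A linear budget.} Let $D_0:=D(Q)$. Replacing $t^\alpha$ by its tangent at $D_0$ gives the measures
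\[\Psi(R):=\tfrac1dD_0^\alpha|R|+\alpha D_0^{-1/d}V(R),\qquad\Lambda:=V+(1+\sigma)\Psi .\]
By concavity $\Psi(R)\geq\Phi(R)$, with equality for $R=Q$. Hence
\[\Lambda(R)\geq W^+(R),\qquad\Lambda(Q)=W(Q)+\sigma\Phi(Q).\]
We therefore have to save the volume $\sigma\Phi(Q)$. Call $R$ \emph{cheap} if it is trivial or if $D(R)\leq(1-\tau)D_0$. In the first case $\Lambda(R)-W^+(R)\geq\Psi(R)$, and in the second $\Lambda(R)-W^+(R)\geq\Psi(R)-\Phi(R)$. In both cases
\begin{equation}\label{eq:cheap}
W^+(R)\leq\Lambda(R)-c_1D_0^\alpha|R| .
\end{equation}

Divide $Q$ into $N$ equal cubes $Q_1,\dots,Q_N$, ordered by increasing $V$ and thus by increasing $\Lambda$. Note that \eqref{eq:need2} holds automatically if $R$ or $R'$ is one of these cubes. If some $Q_i$ is cheap, then $\sum_iW^+(Q_i)\leq\Lambda(Q)-c_1\Phi(Q)/N\leq W(Q)$. In this case we take $\cQ=\{Q_1,\dots,Q_N\}$ and use Lemma \ref{lem:cells}(i).

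\emph{Step 3: No $Q_i$ is cheap.} Then $\lambda:=\Lambda(Q_1)/|Q_1|$ satisfies $\max(1,D_0/2)\leq\lambda\leq3D_0$. Put
\[e:=c_2D_0^{-1/d}\leq\tau,\qquad b_1:=(1-\gamma e)\Lambda(Q_1),\qquad b_i:=\Lambda(Q_i)\quad(i\geq2).\]
Since $\gamma e\Lambda(Q_1)\geq\gamma c_2\Phi(Q)/(2N)=\sigma\Phi(Q)$, we have $\sum_ib_i\leq|U|$.

We next find in $U$, mutually disjoint, a box $H$ of volume $b_1$ and cells of volumes $b_2,\dots,b_N$. The number $b:=b_1+\dots+b_{N/4}$ is at most $\Lambda(Q)/4\leq|U|/2$. By Lemma \ref{lem:cells}(i) we can split off an $(M-2)$-cell of volume $b$. Since $b_1\leq4b/N\leq b/(4M)$, Lemma \ref{lem:cells}(ii) divides it into the box $H$ and a cell of volume $b-b_1$. Lemma \ref{lem:cells}(i), applied to this cell and to the rest of $U$, gives the other cells. They serve as $U_{Q_2},\dots,U_{Q_N}$.

It remains to treat $Q_1$ inside $H$. Let $\cP$ consist of the maximal dyadic subcubes of $Q_1$ that have a cheap child. This is a finite partition of $Q_1$. No $P\in\cP$ is cheap, by maximality and because $Q_1$ is not cheap. So $D(P)\geq(1-\tau)D_0\geq(1-\tau)D(Q_1)$. As $\Lambda$ is a positive combination of $V$ and Lebesgue measure, it follows that $\Lambda(P)\geq(1-\tau)\lambda|P|$. Proposition \ref{prop:uniform} now gives a partition $\cS$ of $Q_1$ and cells $U_R\subset H$.

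The cubes of $\cS\setminus\cP$ satisfy \eqref{eq:need}. For $P\in\cS\cap\cP$, \eqref{eq:cheap} and \eqref{eq:vol} give
\[\sum_{R\text{ child of }P}W^+(R)\leq\Lambda(P)-2^{-d}c_1D_0^\alpha|P|\leq\Lambda(P)-e\lambda|P|\leq|U_P| ,\]
so we can split $U_P$ among the children of $P$ in accordance with \eqref{eq:need}. Let $\cQ$ consist of these children, the cubes of $\cS\setminus\cP$, and $Q_2,\dots,Q_N$. For two cubes inside $Q_1$, \eqref{eq:need2} follows from \eqref{eq:coarse} and $2^m\geq32$.
\end{proof}

\section{Normalized graphs and their limits}\label{sec:graphs}

\subsection{Existence of normalized parametrizations}

Theorem \ref{thm:pack} returns cells of the same class as it receives, and the coefficient of $(\sum a_i)^{1/d}$ is one. It can therefore be iterated indefinitely.

\begin{proposition}[Lipschitz images]\label{prop:metric}
Let $(X,d_X)$ be a metric space and $Y:\Ob\to X$ continuous. Let $g:\Ob\to(0,\infty]$ be lower semicontinuous with $\|g\|_{d,1}<\infty$ and
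\begin{equation}\label{eq:haj}
d_X(Y(x),Y(x'))\leq(g(x)+g(x'))|x-x'|\qquad\text{for all }x\neq x'.
\end{equation}
Let $\mu\neq0$ be a finite measure on $\Ob$ and $S:=\mu(\Ob)^{1/d}+C_d\|g\|_{d,1}$. Then there are a compact set $\Sigma\subset[0,S]^d$, a $1$-Lipschitz surjection $F:\Sigma\to Y(\Ob)$ and a measurable $m:\Sigma\to[0,1]$ with $F_\#(m\,ds)=Y_\#\mu$.
\end{proposition}

\begin{proof}
We first treat a finite set $Z\subset[0,1)^d\cap\{g<\infty\}$ with weights $\mu_z>0$ of sum $\mu(\Ob)$.

\emph{Step 1: A tree.} Let $\lambda_0:=\|g\|_{d,1}$. There is $p_0\in[0,1)^d$ with $g(p_0)\leq\lambda_0$, since otherwise $\|g\|_{d,1}>\lambda_0$. Put $\Omega_0:=[0,1)^d$ and $\Omega_j:=\Omega_0\cap\{g>2^j\lambda_0\}$ for $j\geq1$. These sets are relatively open in $\Omega_0$, and
\begin{equation}\label{eq:sum}
\sum_{j\geq0}2^j\lambda_0|\Omega_j|^{1/d}\leq3\|g\|_{d,1}.
\end{equation}
The inner nodes of our tree are the pairs $q=(j,Q)$, where $Q$ is a maximal dyadic cube in $\Omega_j$ and $Q$ meets $Z$. The children of $(j,Q)$ are the nodes $(j+1,Q')$ with $Q'\subset Q$ and, as leaves, the points of $Z\cap Q\setminus\Omega_{j+1}$. The tree is finite and has root $(0,\Omega_0)$.

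We give each node $q$ a point $p_q$. For the root this is $p_0$, and for a leaf $z$ it is $z$. For $q=(j,Q)$ with $j\geq1$ it is a point outside $\Omega_j$ in the dyadic parent of $Q$. Then the points of $q=(j,Q)$ and of its children all lie in $3Q\cap\{g\leq2^{j+1}\lambda_0\}$. By \eqref{eq:haj}, any two of them satisfy
\begin{equation}\label{eq:markers}
d_X(Y(p),Y(p'))\leq\kappa t_j|p-p'|_\infty\leq\kappa r_q,\qquad t_j:=2^{j+2}\sqrt d\,\lambda_0/\kappa,\quad r_q:=3t_j\ell(Q).
\end{equation}

\emph{Step 2: Volumes.} Starting from the leaves, define
\[\rho_z:=\mu_z^{1/d},\qquad\rho_q:=\Big(\sum_{c\text{ child of }q}\rho_c^d\Big)^{1/d}+3r_q .\]
Let $A_j$ be the $\ell^d$-norm of the numbers $\rho_q$, taken over the inner nodes of level $j$ and the leaves in $Z\setminus\Omega_j$. Minkowski's inequality gives $A_j\leq A_{j+1}+9t_j|\Omega_j|^{1/d}$. For large $j$ we have $A_j=\mu(\Ob)^{1/d}$. By \eqref{eq:sum}, the value $A_0$ at the root is at most $S$ for a suitable $C_d$.

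\emph{Step 3: Cells.} Assign the cell $(0,S)^d$ to the root. Suppose that $q=(j,Q)$ has received a cell $U_q$ of volume at least $\rho_q^d$. Apply Theorem \ref{thm:pack} to the points $t_jp_c$ and masses $\rho_c^d$ of its children, with $\ell=r_q$. By \eqref{eq:markers} we obtain disjoint cells $U_c\subset U_q$ of volumes $\rho_c^d$ with
\[\dist(U_c,U_{c'})\geq d_X(Y(p_c),Y(p_{c'})),\qquad\dist(U_c,\R^d\setminus U_q)\geq d_X(Y(p_c),Y(p_q)).\]
Define $F:=Y(z)$ on $U_z$ for $z\in Z$. Nested margins add up, so for $s\in U_z$ and every node $c$ on the path from $z$ to the root,
\[\dist(s,\R^d\setminus U_c)\geq d_X(Y(z),Y(p_c)).\]
Let $s\in U_z$ and $s'\in U_{z'}$ with $z\neq z'$. Let $c,c'$ be the children of their last common ancestor that lead to $z,z'$. Following the segment from $s$ to $s'$, we find
\[|s-s'|\geq\dist(s,\R^d\setminus U_c)+\dist(U_c,U_{c'})+\dist(s',\R^d\setminus U_{c'})\geq d_X(Y(z),Y(z')).\]
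Thus $F$ is $1$-Lipschitz on $\bigcup_zU_z$, and $|U_z|=\mu_z$.

\emph{Step 4: The limit.} Choose weighted sets $Z_i$ as above that are $1/i$-dense and whose measures converge weakly to $\mu$. Let $F_i$ be the resulting maps and $m_i$ the indicator functions of their domains. Along a subsequence, $m_i\rightharpoonup^*m$ in $L^\infty$, and the closures of the graphs of $F_i$ converge in the Hausdorff distance in the compact space $[0,S]^d\times Y(\Ob)$. The Lipschitz inequality passes to the limit. So the limit set is the graph of a $1$-Lipschitz map $F$ from a compact set $\Sigma$ onto $Y(\Ob)$. Any weak limit of $(\mathrm{id},F_i)_\#(m_i\,ds)$ is supported on this graph and has marginals $m\,ds$ and $Y_\#\mu$. Hence $m=0$ almost everywhere outside $\Sigma$, and $F_\#(m\,ds)=Y_\#\mu$.
\end{proof}

\begin{theorem}[Existence of normalized parametrizations]\label{thm:main}
Let $y\in W^{1,1}(\Omega;\R^n)$ with $\nabla y\in L^{d,1}$, and let $u\in L^1(\Omega;\R^k)$. Then $(y,u)$ has a normalized parametrization of size
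\[S=(1+\|u\|_1)^{1/d}+C_d(1+\|\nabla y\|_{d,1}).\]
\end{theorem}

\begin{proof}
Let $Y(x):=(x,y(x))$ and $g:=1+C\mathcal M(|\nabla y|1_\Omega)$, where $\mathcal M$ is the Hardy--Littlewood maximal operator. Then $g$ is lower semicontinuous. For suitable $C$, \eqref{eq:haj} is the standard pointwise inequality for Sobolev functions (see \cite{Haj96}), applied to $\xi\cdot y$ for unit vectors $\xi$. It holds at all points because $y$ is continuous. Since $d\geq2$, $\mathcal M$ is bounded on $L^{d,1}$, and so $\|g\|_{d,1}\leq C(1+\|\nabla y\|_{d,1})$.

Apply Proposition \ref{prop:metric} with $\mu=(1+|u|)\,dx$ and write $F=(\tilde x,\tilde y)$. For a Borel representative of $u$ put
\[\tilde v:=\frac m{1+|u\circ\tilde x|},\qquad\tilde u:=\tilde v\,(u\circ\tilde x).\]
Then $\tilde v+|\tilde u|=m\leq1$, and $\tilde x_\#(m\,ds)=\mu$ gives $\tilde x_\#(\tilde v\,ds)=dx$.
\end{proof}

By Kirszbraun's theorem the graph lies in a $1$-Lipschitz image of the whole cube $[0,S]^d$. In particular, the graph of every $W^{2,1}$ map on a square lies in a single Lipschitz image of a square.

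\subsection{Young measures and vertical parts}

The size in Theorem \ref{thm:main} is uniform along bounded sequences. So we can pass to the limit as in the one-dimensional theory of \cite{Kam}.

\begin{theorem}[Compactness]\label{thm:compact}
Let $(y_i,u_i)$ be a sequence with $|y_i(0)|+\|\nabla y_i\|_{d,1}+\|u_i\|_1\leq E$, and let $S:=C_d(1+E)$. Then there are a subsequence, a $1$-Lipschitz map $(\tilde x,\tilde y):[0,S]^d\to\Ob\times\R^n$, a compact set $\Sigma\subset[0,S]^d$ and a Young measure $\nu_s$ supported in $\{\tilde v\geq0,\ \tilde v+|\tilde u|\leq1\}$ such that:
\begin{enumerate}
\item[(i)] the graphs of $y_i$ converge to $(\tilde x,\tilde y)(\Sigma)$ in the Hausdorff distance;
\item[(ii)] for every integrand as in Definition \ref{def:ass},
\[\lim_{i\to\infty}\int_\Omega f(x,y_i,u_i)\,dx=\int_\Sigma\int\tilde f(\tilde x(s),\tilde y(s),\tilde v,\tilde u)\,d\nu_s(\tilde v,\tilde u)\,ds .\]
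\end{enumerate}
\end{theorem}

\begin{proof}
Take normalized parametrizations on sets $\Sigma_i\subset[0,S]^d$. Extend $(\tilde v_i,\tilde u_i)$ by zero. Extend $(\tilde x_i,\tilde y_i)$ by Kirszbraun's theorem, followed by the projection onto $\Ob\times\R^n$. Along a subsequence these maps converge uniformly, $\Sigma_i\to\Sigma$ in the Hausdorff distance, and $(\tilde v_i,\tilde u_i)$ generates a Young measure $\nu_s$. This gives (i). Outside $\Sigma$ we have $\nu_s=\delta_0$, and $\tilde f(x,y,0,0)=0$. So (ii) follows from \eqref{eq:energy} and the uniform continuity of $\tilde f$ on compact sets.
\end{proof}

\begin{remark}[On the possible vertical parts]
By (i), the whole limit of the graphs lies in one Lipschitz image of a $d$-cube. Conversely, every such image can appear in a vertical part. Given an $L$-Lipschitz map $\varphi:\Ob\to\R^n$, extend it to a $CL$-Lipschitz map that is constant outside $[-1,2]^d$. For $x_0\in\Omega$, the states $y_i(x)=\varphi(i(x-x_0))$ satisfy $\|\nabla y_i\|_{d,1}\leq CL$, and the limit of their graphs contains $\{x_0\}\times\varphi(\Ob)$.

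By (ii), the limit of $(\mathrm{id},y_i)_\#((1+|u_i|)\,dx)$ is the image of a density bounded by one under a $1$-Lipschitz map. This limit is the $(x,y)$-marginal of a joint DiPerna--Majda measure of state and control, of the kind used in \cite{HKW}.
\end{remark}

\begin{remark}[On what is not obtained]
In one variable the parametrization is monotone and is defined on an interval. Our set $\Sigma$ need not be connected, and the extension to the cube may leave the graph. We do not prove that $\tilde x$ can be chosen as a homeomorphism of cubes. We also do not characterize the Young measures that a given state equation can generate. Theorem \ref{thm:compact} represents the limits of minimizing sequences, but it does not define a relaxed problem independently of them.
\end{remark}

\section{Optimality of the Lorentz condition}\label{sec:sharp}

Outside $L^{d,1}$ a state may be unbounded \cite{Ste}, and one might suspect that this is the only obstruction. The following example has almost Lipschitz continuity and still fails. The reason is the Brunn--Minkowski inequality, which forces the additive costs in Theorem \ref{thm:pack} to be paid in every generation. We write $|\nabla y|^*$ for the nonincreasing rearrangement.

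\begin{theorem}[Optimality]\label{thm:sharp}
Let $h:(0,1]\to(0,\infty)$ be nonincreasing and integrable with $\int_0^1h(t)t^{1/d-1}dt=\infty$. Let $\omega:(0,\infty)\to(0,\infty)$ be nondecreasing with $\omega(t)/t\to\infty$ as $t\to0$. Then there is a continuous $y\in W^{1,1}(\Omega;\R^{d+1})$ with
\[|\nabla y|^*\leq h\qquad\text{and}\qquad|y(x)-y(x')|\leq\omega(|x-x'|)\]
such that $y(\Ob)$, and hence the graph of $y$, is not contained in any Lipschitz image of a bounded subset of $\R^d$.
\end{theorem}

The condition on $h$ says exactly that a function with this rearrangement is not in $L^{d,1}$. For instance, $\nabla y$ may lie in every $L^{d,q}$ with $q>1$, so that the graph has finite area, while $y$ is H\"older continuous of every order below one.

\begin{proof}
\emph{Step 1: Construction.} Here cubes are closed, and generation $0$ consists of $\Ob$. Divide each cube of generation $j-1$ into $k_j^d$ equal \emph{blocks} of side $b_j$, numbered $1,\dots,k_j^d$. Divide the concentric half of each block into equal cubes of side $\sigma_j:=b_j/(2k_j^d)$. The concentric halves of these cubes form generation $j$. Let $N_j$ be their number and $E_j$ their union. Then
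\[|E_j|=4^{-dj},\qquad N_j^{1/d}\sigma_j=2\cdot4^{-j}.\]

Set $w_j:=0$ outside the interiors of the blocks. On a cube of generation $j$ with centre $c$, lying in block number $i$ with centre $c'$, set $w_j:=(c-c',i\sigma_j)\in\R^{d+1}$. These values are bounded by $Cb_j$. The cubes are at least $\sigma_j/2$ apart, and they are at least $b_j/4$ away from the boundaries of the blocks. So $w_j$ is $L_0$-Lipschitz with $L_0=L_0(d)\geq1$, and we extend it by Kirszbraun's theorem. Put
\[\lambda_j:=h(|E_{j-1}|),\qquad y_j:=\lambda_jw_j/L_0,\qquad r_j:=\lambda_j\sigma_j/L_0 .\]
Then $y_j$ is $\lambda_j$-Lipschitz, and both $\|y_j\|_\infty$ and $r_j$ are at most $\lambda_jb_j$. The number $\lambda_j$ does not depend on $k_1,k_2,\dots$. We can therefore choose $k_j$ inductively so large that
\[\lambda_jb_j\leq2^{-j-2}r_i\quad\text{for }1\leq i<j,\qquad\min(\lambda_jt,2\lambda_jb_j)\leq2^{-j}\omega(t)\quad\text{for }t>0 .\]

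The series $y:=\sum_jy_j$ converges uniformly, and its sum has modulus of continuity $\omega$. The gradient of $y_j$ vanishes almost everywhere outside $E_{j-1}\setminus E_j$. So the series also converges in $W^{1,1}$, and $|\nabla y|^*\leq h$.

Let $Q\neq Q'$ be cubes of generation $j$ with the same parent. The maps $y_1,\dots,y_{j-1}$ are constant on the parent. The values of $y_j$ on $Q$ and $Q'$ differ by at least $r_j$, and $\sum_{i>j}\|y_i\|_\infty\leq r_j/4$. Hence
\begin{equation}\label{eq:sep}
|y(x)-y(x')|\geq r_j/2\qquad\text{for }x\in Q,\ x'\in Q'.
\end{equation}

\emph{Step 2: The obstruction.} Suppose that $F:\Sigma\to\R^{d+1}$ is $L$-Lipschitz, with $\Sigma\subset\R^d$ bounded and $F(\Sigma)\supset y(\Ob)$. We may assume that $\Sigma$ is compact. Let $\Sigma_Q:=F^{-1}(y(Q))$ and $\delta_j:=r_j/(5L)$, so that $\delta_{j+1}\leq\delta_j/2$. Writing $B_\delta$ for the closed Euclidean ball of radius $\delta$, put
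\[\rho_j:=\min\{|\Sigma_Q+B_{\delta_j}|^{1/d}:Q\text{ of generation }j\}<\infty .\]
For $Q$ of generation $j$ we have
\[\Sigma_Q+B_{\delta_j}\supset\Big(\bigcup_{Q'\text{ child of }Q}(\Sigma_{Q'}+B_{\delta_{j+1}})\Big)+B_{\delta_j/2},\]
and the union is disjoint by \eqref{eq:sep}. The Brunn--Minkowski inequality gives
\[\rho_j\geq(N_{j+1}/N_j)^{1/d}\rho_{j+1}+\tfrac12|B_1|^{1/d}\delta_j .\]
Multiplying by $N_j^{1/d}$ and summing over $j$, we obtain
\[N_1^{1/d}\rho_1\geq\frac cL\sum_{j\geq1}4^{-j}h\big(4^{-d(j-1)}\big).\]
The series diverges because $h$ is monotone and $\int_0^1h(t)t^{1/d-1}dt=\infty$. This is a contradiction.
\end{proof}

\section{Banach-space valued states}\label{sec:banach}

The one-dimensional relaxation in \cite{Kam} is also applied to states in Banach spaces. Our construction takes place in the domain and in the parameter space, so it carries over with the same constants.

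\begin{theorem}[Parametrizations in Banach spaces]
Let $X_1,X_2$ be real Banach spaces, $u\in L^1(\Omega;X_2)$, and $y:\Ob\to X_1$ continuous. Suppose that there is $G\in L^{d,1}(\Omega)$ such that $\xi\circ y\in W^{1,1}(\Omega)$ and $|\nabla(\xi\circ y)|\leq G$ almost everywhere, for each $\xi$ in the unit ball of $X_1^*$. Then $(y,u)$ has a normalized parametrization of size $(1+\|u\|_1)^{1/d}+C_d(1+\|G\|_{d,1})$.
\end{theorem}

\begin{proof}
Apply the pointwise inequality to each $\xi\circ y$ and take the supremum over $\xi$. This gives \eqref{eq:haj} for $Y=(\mathrm{id},y)$ with $g=1+C\mathcal M(G1_\Omega)$. The rest of the proof of Theorem \ref{thm:main} is unchanged.
\end{proof}

\end{document}
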